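\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cB{\mathcal{B}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[Optimal trajectories before the limit]{Finite zero-sum stochastic games: optimal trajectories before the limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a zero-sum stochastic game with $N$ states, finite action sets $I$ and $J$, payoffs in $[0,1]$ and smallest positive transition probability $\eta$, and let $H=N\ln(4|I||J|/\eta)$. The discounted value $v_\lambda$ may stay far from its limit until $1/\lambda$ is doubly exponential in $N$. We show that the payoff along the play becomes constant as soon as $1/\lambda$ is exponential in $H$. Under any pair of $\varepsilon$-optimal stationary strategies, the expected payoff cumulated over a fraction $t$ of the game is $tv_\lambda+O(H/\ln(1/\lambda)+N\varepsilon)$. A family of examples attains the first error term up to an absolute constant. The proof rests on an approximate symmetry, which raises the discount factor and the probabilities of all actions to a common power. We also prove that the total variation of $\lambda\mapsto v_\lambda$ is polynomial in $H$, $|I|$ and $|J|$, and that the $n$-stage and $1/n$-discounted values differ by at most $8H/\ln n$. When actions are observed, a number of strategies polynomial in $H$, $|I|$, $|J|$ and $1/\varepsilon$ suffices to play $\varepsilon$-optimally at every finite horizon.
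\end{abstract}

\maketitle

\section{Introduction}

The theory of long finite zero-sum stochastic games contains two kinds of statements.\\
1) {\it Convergence}: the discounted value $v_\lambda$ has a limit $v$ as $\lambda$ goes to $0$ (Bewley and Kohlberg \cite{BK}).\\
2) {\it Stability}: the way stages are weighted hardly matters. The value of the $n$-stage game is close to $v_{1/n}$ \cite{BK}. One strategy is almost optimal for all long horizons (Mertens and Neyman \cite{MN}). Under optimal play the expected payoff is the same in every part of the game (Catoni, Oliu-Barton and Ziliotto \cite{COZ}).

Stability is usually deduced from the expansion of $v_\lambda$ near $0$, and is then only established once convergence has taken place. This can be extremely late. There are games with $N$ states, two actions and deterministic transitions whose $n$-stage value is far from $v$ until $n$ is doubly exponential in $N$ (Hansen, Kouck\'y and Miltersen \cite{HKM}; Hansen, Ibsen-Jensen and Miltersen \cite{HIM}).

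We show here that stability does not have to wait for convergence. It holds from a simply exponential duration on, around a level $v_\lambda$ which may still be far from $v$. This level moves very slowly: it is a Lipschitz function of $\ln\ln(1/\lambda)$, with a constant that is linear in the number of states and logarithmic in the other data.

Our starting point is a contrast found by Sorin and Vigeral \cite{SV}. In a finite absorbing game, all almost optimal stationary strategies induce an almost constant payoff. With compact action sets this fails. Their proof in the finite case sorts the actions by the order of magnitude of their probabilities, and then rescales one class at a time. In a general game we rescale all orders of magnitude together, by raising the probabilities to a common power. The resulting error is bounded by an entropy, and this is where finiteness enters.

Section 2 gives the definitions and lists the results. Section 3 establishes the entropy bound. It is applied to trajectories in Section 4, and to values and finite horizons in Section 5. Section 6 contains the examples.

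\section{Trajectories at a fixed discount factor}

Throughout, $\Gamma$ is a game with a finite state space $\Omega$ of cardinality $N$, finite action sets $I$ and $J$, a payoff $g:\Omega\times I\times J\to[0,1]$ and a transition $\rho:\Omega\times I\times J\to\Delta(\Omega)$. Player 1 maximizes. Both players observe the states and the past actions. We write $\omega_k$ and $g_k$ for the state and the payoff at stage $k$, and $\|\cdot\|$ for the sup norm on $\mathbb{R}^\Omega$.

The game $\Gamma_\lambda(\omega)$ starts at $\omega$ and has payoff $\E\sum_{k\ge1}\lambda(1-\lambda)^{k-1}g_k$ and value $v_\lambda(\omega)$. The $n$-stage game has payoff $\E\frac1n\sum_{k\le n}g_k$ and value $w_n(\omega)$. Let $\Phi(\lambda,f)(\omega)$ be the value of the matrix game
\[
\lambda g(\omega,i,j)+(1-\lambda)\sum_{\zeta}\rho(\zeta|\omega,i,j)f(\zeta).
\]
By Shapley \cite{Sh}, $v_\lambda$ is the unique fixed point of $\Phi(\lambda,\cdot)$, and $w_n=\Phi(1/n,w_{n-1})$. Playing optimally in the matrix games associated with $f=v_\lambda$ is optimal from every state. Against a stationary strategy, the opponent has a pure stationary best reply.

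A pair of stationary strategies $(\bx,\by)\in\Delta(I)^\Omega\times\Delta(J)^\Omega$ induces a transition matrix $P$ and a vector of stage payoffs $\bar g$. Its payoff $r=r_\lambda(\bx,\by)\in\mathbb{R}^\Omega$ is the unique solution of
\begin{equation}\label{eqr}
r=\lambda\bar g+(1-\lambda)Pr.
\end{equation}

\begin{defi}[\cite{SV}]
Let $t_n=1-(1-\lambda)^n$. The \emph{payoff trajectory} of a pair of strategies in $\Gamma_\lambda(\omega)$ is the continuous function $l:[0,1]\to\mathbb{R}$ that is affine between consecutive dates $t_n$ and satisfies
\[
l(t_n)=\E\sum_{k=1}^n\lambda(1-\lambda)^{k-1}g_k .
\]
\end{defi}

\begin{defi}
Let $\eta$ be the smallest positive transition probability. The \emph{size} of $\Gamma$ is
\[
H=N\ln\frac{4|I||J|}{\eta}.
\]
The \emph{scale} of $\lambda\in(0,1)$ is $s(\lambda)=\ln\frac{1-\lambda}{\lambda}$. We denote the inverse map by $\lambda(s)=1/(1+e^s)$ and write $v[s]=v_{\lambda(s)}$.
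\end{defi}

Note that $H>1$, that $s(\lambda)>0$ exactly when $\lambda<1/2$, and that $s(\lambda)\sim\ln(1/\lambda)$ near $0$.

The question whether $l(t)$ is close to $tv$ goes back to Sorin, Venel and Vigeral \cite{SVV}, who treat one-player games. For finite absorbing games, \cite[Section 3.3]{SV} proves it for all asymptotically optimal stationary strategies. For general finite games, \cite{COZ} proves it for exactly optimal strategies, and for stationary strategies having the same leading terms as optimal ones. Ragel and Ziliotto \cite{RZ} construct almost optimal Markov strategies with this property in the $n$-stage game, and Jaffuel and Oliu-Barton \cite{JO} describe the limit occupation measures. All these results concern the limit in a fixed game. Explicit values of $\lambda$ below which $v_\lambda$ is close to $v$ are given by Oliu-Barton \cite{OB2}, and they are necessarily doubly exponentially small.

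We prove the following for every game $\Gamma$ as above.\\
-- For $s,s'>0$ the games of scales $s$ and $s'$, restricted to stationary strategies, are isomorphic up to an error $2H|\ln(s'/s)|$ on payoffs (Theorem \ref{thscale}).\\
-- For $\lambda<1/2$, every pair of $\varepsilon$-optimal stationary strategies satisfies $|l(t)-tv_\lambda(\omega)|\le 4H/s(\lambda)+(4N+1)\varepsilon$. There are versions for finite automata and for arbitrary exactly optimal strategies (Theorem \ref{thconst}). This extends the result of \cite[Section 3.3]{SV} to all finite games (Corollary \ref{corstrong}).\\
-- The total variation of $\lambda\mapsto v_\lambda$ is polynomial in $H,|I|,|J|$, and $\|w_n-v_{1/n}\|\le 8H/\ln n$ (Theorem \ref{thval}).\\
-- Beyond a simply exponential threshold, a player who observes the actions needs to know the horizon only up to a power $1+\Theta(\varepsilon^2/H)$ in order to play $\varepsilon$-optimally. Polynomially many strategies cover all horizons (Theorem \ref{thhor}).

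We also exhibit games in which the order $H/s$ is attained, at scales $s$ ranging from about $H$ to about $2^{N/2}H$ (Proposition \ref{propsharp}). This sharpness concerns bounds that are uniform over games of a given size. We make no such claim for a fixed game as $\lambda$ goes to $0$.

None of the proofs uses semi-algebraic geometry.

\section{An auxiliary measure}

\subsection{General properties}$ $\\
Fix $\lambda\in(0,1)$, with scale $s$, and a stationary pair $(\bx,\by)$. Each state $\zeta$ draws, independently of the others:\\
-- actions $(i_\zeta,j_\zeta)$ with law $\bx(\zeta)\otimes\by(\zeta)$,\\
-- a successor $\zeta^+$ with law $\rho(\cdot|\zeta,i_\zeta,j_\zeta)$,\\
-- an independent coin, which makes $\zeta$ a \emph{root} with probability $\lambda$.\\
Draw an arrow from $\zeta$ to $\zeta^+$ whenever $\zeta$ is not a root. The outcome of all the draws is called a \emph{forest} if the arrows form no cycle, a loop being a cycle.

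Let $\cF$ be the set of forests of positive probability, and let $\mu$ be the law of the outcome conditioned on $\cF$. The set $\cF$ is nonempty, since all states may be roots. Each triple $(\zeta,i,j)$ has at most $1/\eta$ possible successors, so
\begin{equation}\label{eqcard}
|\cF|\le(2|I||J|/\eta)^N\le e^H .
\end{equation}
On $\cF$, let $R$ be the number of roots and put
\[
L_0=-\sum_\zeta\ln\rho(\zeta^+|\zeta,i_\zeta,j_\zeta),\qquad L_1=-\sum_\zeta\ln\bx(\zeta)(i_\zeta),\qquad L_2=-\sum_\zeta\ln\by(\zeta)(j_\zeta).
\]
Then $0\le L_0\le N\ln(1/\eta)\le H$, and
\begin{equation}\label{eqgibbs}
\mu\ \text{ is proportional to }\ \exp(-L_0-L_1-L_2-sR).
\end{equation}
In a forest, the arrows lead from any state $\omega$ to a root $\xi$. We set $G_\omega=g(\xi,i_\xi,j_\xi)\in[0,1]$.

Part a) of the next lemma is a form of the classical formula of Freidlin and Wentzell \cite[Chapter 6]{FW}. It has been applied to stochastic games by Solan \cite{So}, among others. We include a proof because our forests also record the actions.

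\begin{lem}\label{lemforest}$ $\\
a) $r_\lambda(\bx,\by)(\omega)=\E_\mu G_\omega$ for every $\omega$.\\
b) $\mu(i_\omega=i)\le\bx(\omega)(i)/\lambda$ for all $\omega$ and $i$, and similarly for Player 2.
\end{lem}

\begin{proof}
Fix $\omega$. Let $B$ be the event that no cycle avoids $\omega$. It contains $\cF$ and depends only on the draws of the other states. Condition on these draws, and assume that $B$ holds.

Let $U$ consist of $\omega$ and of the states from which the arrows lead to $\omega$. For $\zeta\notin U$ the number $G_\zeta$ is already determined. The outcome is a forest if and only if $\omega$ is a root or $\omega^+\notin U$. This has conditional probability $p=1-(1-\lambda)P(\omega,U)\ge\lambda$.

Let $f(\zeta)$ be the conditional expectation of $G_\zeta{\bf 1}_\cF$. It equals $pG_\zeta$ for $\zeta\notin U$. For $\zeta\in U$ it equals
\[
f(\omega)=\lambda\bar g(\omega)+(1-\lambda)\sum_{\xi\notin U}P(\omega,\xi)G_\xi .
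\]
Therefore
\[
\lambda\bar g(\omega)\,p+(1-\lambda)\sum_\zeta P(\omega,\zeta)f(\zeta)=pf(\omega)+(1-p)f(\omega)=f(\omega).
\]
Integrate over $B$ and divide by the probability of $\cF$. This shows that $(\E_\mu G_\zeta)_\zeta$ satisfies line $\omega$ of \eqref{eqr}. Since $\omega$ is arbitrary, a) follows.

For b), before conditioning, $\cF$ has probability at least $\lambda\,\mathbb{P}(B)$, while $\cF\cap\{i_\omega=i\}$ has probability at most $\bx(\omega)(i)\,\mathbb{P}(B)$.
\end{proof}

The variables $L_1$, $L_2$ and $sR$ may each be very large. The next lemma says that their sum has bounded covariance with the payoff.

\begin{lem}\label{lementropy}
For every $\omega$,
\[
|\Cov_\mu(G_\omega,L_1+L_2+sR)|\le H+N\ln(1/\eta)\le 2H .
\]
\end{lem}

\begin{proof}
For any $Z\ge0$ one has $|\Cov_\mu(G_\omega,Z)|=|\E_\mu[(G_\omega-\E_\mu G_\omega)Z]|\le\E_\mu Z$. By \eqref{eqgibbs}, $L_1+L_2+sR$ differs from $(-\ln\mu)-L_0$ by a constant. Both $-\ln\mu$ and $L_0$ are nonnegative. The expectation of the first is the entropy of $\mu$, which is at most $H$ by \eqref{eqcard}. The second is at most $N\ln(1/\eta)$.
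\end{proof}

\subsection{An approximate symmetry}$ $\\
For $a>0$, let $\bx^{[a]}$ be the stationary strategy such that $\bx^{[a]}(\zeta)(i)$ is proportional to $\bx(\zeta)(i)^a$ in each state $\zeta$. Define $\by^{[a]}$ in the same way, and put
\[
\lambda^{[a]}=\frac{\lambda^a}{\lambda^a+(1-\lambda)^a},\qquad\text{so that}\quad s(\lambda^{[a]})=a\,s(\lambda).
\]

\begin{theorem}\label{thscale}
For all $\lambda\in(0,1)$, $a>0$ and stationary $(\bx,\by)$,
\[
\|r_{\lambda^{[a]}}(\bx^{[a]},\by^{[a]})-r_\lambda(\bx,\by)\|\le2H|\ln a| .
\]
Consequently $\|v_{\lambda^{[a]}}-v_\lambda\|\le2H|\ln a|$. If $\bx$ is $\varepsilon$-optimal in $\Gamma_\lambda(\omega)$, then $\bx^{[a]}$ is $(\varepsilon+4H|\ln a|)$-optimal in $\Gamma_{\lambda^{[a]}}(\omega)$.
\end{theorem}

\begin{proof}
The measure $\mu_a$ associated with $(\lambda^{[a]},\bx^{[a]},\by^{[a]})$ lives on the same set $\cF$. Put $W=L_1+L_2+sR$. The analogue of $W$ for the new data is $aW$ plus a constant, because every state contributes exactly one action of each player to a forest. Hence $\mu_a$ is proportional to $\exp(-L_0-aW)$. Lemma \ref{lementropy}, applied to $\mu_a$, gives
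\[
\Big|\frac{d}{da}\E_{\mu_a}G_\omega\Big|=|\Cov_{\mu_a}(G_\omega,W)|\le\frac{2H}{a}.
\]
Integrating from $1$ to $a$ and using Lemma \ref{lemforest} a) proves the first inequality.

The maps $\bx\mapsto\bx^{[a]}$ and $\by\mapsto\by^{[a]}$ are bijections of the sets of stationary strategies. So the amounts guaranteed by $\bx$ and by $\bx^{[a]}$, each in its own game, differ by at most $2H|\ln a|$. The two other claims follow.
\end{proof}

\begin{rem}
The first inequality uses neither optimality nor the number of players. Consider a finite game with any number of players and payoffs in $[0,1]$, and replace $|I||J|$ in $H$ by the number of action profiles. The same map then sends stationary $\varepsilon$-equilibria for $\lambda$ to stationary $(\varepsilon+4H|\ln a|)$-equilibria for $\lambda^{[a]}$.
\end{rem}

\section{Constant payoff}

\subsection{The drift of a stationary pair}$ $\\
Fix $\lambda<1/2$, with scale $s$, and a stationary pair with payoff $r=r_\lambda(\bx,\by)$. Define
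\[
\Pi=\sum_{n\ge0}\lambda(1-\lambda)^nP^n,\qquad \delta=r-\Pi r .
\]
The \emph{drift} $\delta$ compares the payoff at the start with the average continuation payoff along the play. The gains from a deviation are
\[
\gamma_1(\omega)=\max_{\bx'}r_\lambda(\bx',\by)(\omega)-r(\omega),\qquad\gamma_2(\omega)=r(\omega)-\min_{\by'}r_\lambda(\bx,\by')(\omega),
\]
and we put $\gamma=\gamma_1+\gamma_2$.

As in \cite{COZ}, we read the drift as a derivative in $\lambda$. Differentiating \eqref{eqr} with $(\bx,\by)$ fixed gives $\lambda\,\partial_\lambda r=\Pi(\bar g-Pr)=r-\Pi Pr$. Since $(1-\lambda)\Pi P=\Pi-\lambda\,{\rm Id}$, this yields
\begin{equation}\label{eqder}
\delta=\lambda(1-\lambda)\,\partial_\lambda r=-\partial_s r .
\end{equation}

\begin{proposition}\label{propdrift}
For every $\omega$, $\ |\delta(\omega)|\le 2H/s+N\gamma(\omega)$.
\end{proposition}

\begin{proof}
Write $G=G_\omega$. By \eqref{eqgibbs}, \eqref{eqder} and Lemma \ref{lemforest} a), $\delta(\omega)=\Cov_\mu(G,R)$. In view of Lemma \ref{lementropy}, it remains to bound the covariances of $G$ with $L_1$ and $L_2$.

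Fix a state $\zeta$. For $i$ in the support of $\bx(\zeta)$ put
\[
\pi_i=\mu(i_\zeta=i)>0,\qquad\Delta_i=\E_\mu[G\,|\,i_\zeta=i]-\E_\mu G,\qquad f_i=-\ln\bx(\zeta)(i)\ge0 .
\]
The contribution of $\zeta$ to $\Cov_\mu(G,L_1)$ is
\begin{equation}\label{eqsplit}
\sum_i\pi_i\Delta_i\min(f_i,s)+\sum_i\pi_i\Delta_i(f_i-s)^+ .
\end{equation}

Conditioning $\mu$ on $\{i_\zeta=i\}$ gives the measure associated with the deviation that plays $i$ at $\zeta$ and follows $\bx$ elsewhere. Hence $\Delta_i\le\gamma_1(\omega)$. As $\sum_i\pi_i\Delta_i=0$, we get $\sum_i\pi_i\Delta_i^-=\sum_i\pi_i\Delta_i^+\le\gamma_1(\omega)$. So the first sum in \eqref{eqsplit} is at most $s\gamma_1(\omega)$ in absolute value.

By Lemma \ref{lemforest} b), $f_i\le\ln(1/\lambda)+\ln(1/\pi_i)\le s+\ln(2/\pi_i)$. Since $|\Delta_i|\le1$, the second sum is at most $\sum_i\pi_i\ln(2/\pi_i)\le\ln(2|I|)$ in absolute value.

Summing over $\zeta$ gives $|\Cov_\mu(G,L_1)|\le Ns\gamma_1(\omega)+N\ln(2|I|)$. The same argument applies to Player 2. By Lemma \ref{lementropy},
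\[
s|\delta(\omega)|\le H+N\ln(1/\eta)+N\ln(4|I||J|)+Ns\gamma(\omega)=2H+Ns\gamma(\omega).\qedhere
\]
\end{proof}

\subsection{From the drift to the trajectory}$ $\\
An \emph{automaton of size $M$} is a strategy with $M$ memory states and a fixed initial memory. Its mixed action depends on the current state and memory. The next memory is a deterministic function of the current state and memory, the two actions and the next state.

\begin{theorem}\label{thconst}
Let $\lambda<1/2$ have scale $s$. Let $l$ be the payoff trajectory of a pair of strategies in $\Gamma_\lambda(\omega)$, and let $t\in[0,1]$.\\
1) If both strategies are stationary and $\varepsilon$-optimal in $\Gamma_\lambda(\omega)$, then
\[
|l(t)-tv_\lambda(\omega)|\le\frac{4H}{s}+(4N+1)\varepsilon .
\]
2) If they are $\varepsilon$-optimal automata of sizes $M_1$ and $M_2$, the same bound holds after multiplication by $M_1M_2$.\\
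3) If they are optimal in $\Gamma_\lambda(\omega)$, with arbitrary dependence on the history, then $|l(t)-tv_\lambda(\omega)|\le4H/s$.
\end{theorem}

\begin{proof}
It is enough to consider $t=t_n$. We will use the inequality
\begin{equation}\label{eqbin}
(1-\lambda)^n\Big(2+\frac{n\lambda}{1-\lambda}\Big)\le2,
\end{equation}
which holds because $(1-\lambda)^n+n\lambda(1-\lambda)^{n-1}\le1$.

1) By \eqref{eqr}, $l(t_n)=r(\omega)-(1-\lambda)^nP^nr(\omega)$, that is,
\begin{equation}\label{eql}
l(t_n)-t_nr(\omega)=(1-\lambda)^n(r-P^nr)(\omega).
\end{equation}
The vector $h=\Pi r$ satisfies $h=\lambda r+(1-\lambda)Ph$, hence $h-Ph=\frac{\lambda}{1-\lambda}\delta$. Since $r=h+\delta$,
\begin{equation}\label{eqP}
r-P^nr=\delta-P^n\delta+\frac{\lambda}{1-\lambda}\sum_{k<n}P^k\delta .
\end{equation}
The best reply value $r+\gamma_1$ is at least $\lambda\bar g+(1-\lambda)P(r+\gamma_1)$, so $\gamma_1\ge(1-\lambda)P\gamma_1$. The same holds for $\gamma_2$. Thus $(1-\lambda)^kP^k\gamma\le\gamma$ for all $k$. Combining \eqref{eqbin}, \eqref{eql}, \eqref{eqP} and Proposition \ref{propdrift}, we obtain
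\[
|l(t_n)-t_nr(\omega)|\le\frac{4H}{s}+N\gamma(\omega)\Big[(1-\lambda)^n+1+\lambda\sum_{k<n}(1-\lambda)^{n-1-k}\Big]=\frac{4H}{s}+2N\gamma(\omega).
\]
Finally, $\varepsilon$-optimality gives $\gamma(\omega)\le2\varepsilon$ and $|r(\omega)-v_\lambda(\omega)|\le\varepsilon$.

2) Include both memories in the state. The new game has $NM_1M_2$ states and the same $\eta$, hence size $HM_1M_2$. The memories are functions of the history. So, from the given initial state, the new game has the same strategies and payoffs as the original one. The two automata are stationary in it, and 1) applies.

3) We use an auxiliary decision problem, as in \cite{COZ}. Let $O(\zeta)$ be the compact set of pairs of optimal mixed actions in the matrix game defining $\Phi(\lambda,v_\lambda)(\zeta)$.

Consider a history of positive probability ending at $\zeta$. The continuation payoff there is $v_\lambda(\zeta)$, since otherwise one player would gain by switching to an optimal strategy of $\Gamma_\lambda(\zeta)$. The pair of mixed actions played there belongs to $O(\zeta)$. Indeed, if one of them were not optimal, the opponent would gain by playing a best reply in the matrix game and optimally afterwards. In particular
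\begin{equation}\label{eqlopt}
l(t_n)-t_nv_\lambda(\omega)=(1-\lambda)^n\big(v_\lambda(\omega)-\E v_\lambda(\omega_{n+1})\big).
\end{equation}

Now let a single decision maker choose a pair in $O(\zeta)$ whenever the state is $\zeta$, in order to maximize $\E\sum_k\lambda(1-\lambda)^{k-1}v_\lambda(\omega_k)$. The value $h$ of this problem is attained by a stationary selection. For such a selection $r=v_\lambda$ and $\gamma=0$, so $\|h-v_\lambda\|\le2H/s$ by Proposition \ref{propdrift}. By the Bellman equation for $h$, any pair in $O(\zeta)$ increases the expectation of $h$ in one stage by at most
\[
\frac{\lambda}{1-\lambda}(h-v_\lambda)(\zeta)\le\frac{\lambda}{1-\lambda}\,\frac{2H}{s}.
\]
Under our two strategies we therefore have
\[
\E v_\lambda(\omega_{n+1})-v_\lambda(\omega)\le\Big(2+\frac{n\lambda}{1-\lambda}\Big)\frac{2H}{s}.
\]
The minimization problem gives the same bound for the opposite difference. We conclude with \eqref{eqbin} and \eqref{eqlopt}.
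\end{proof}

Since $v_\lambda$ converges to $v$ (see \cite{BK}, or Theorem \ref{thval} below), we obtain the following.

\begin{corollary}\label{corstrong}
In a finite game, take for each $\lambda$ a pair of $\varepsilon(\lambda)$-optimal strategies in $\Gamma_\lambda(\omega)$, where $\varepsilon(\lambda)\to0$ at any rate. Assume that they are stationary, or are automata of size bounded independently of $\lambda$. Then their payoff trajectories converge uniformly to $t\mapsto tv(\omega)$.
\end{corollary}

\begin{rem}
The nonlinear trajectory of the compact game in \cite[Section 5]{SV} uses an absorption probability that is at most $e^{-s}$. Any finite subgame containing that play has $H\ge s$, which is the range where Theorem \ref{thconst} gives no information.
\end{rem}

\section{Values and finite horizons}

\subsection{Variation of the value}$ $\\
Theorem \ref{thscale} bounds the speed of $s\mapsto v[s]$ by $2H/s$, which is not integrable at infinity. We complete it by a bound that is only useful at exponentially large scales. Put
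\[
d=N\max(|I|,|J|)+1,\qquad D=(6N)^d\ge36 .
\]
The next lemma is a quantitative form of the linear programming argument with which Oliu-Barton \cite{OB1} proves that $v_\lambda$ converges.

\begin{lem}\label{lemtail}
For $s>0$ and $t\ge0$, $\ \|v[s+t]-v[s]\|\le t\,D\,e^{2H-s/D}$.
\end{lem}

\begin{proof}
Let $\bx$ be stationary and optimal from every state at scale $s$. Let $E$ consist of an index $0$ and of the pairs $(\zeta,i)$ with $\bx(\zeta)(i)>0$, so that $|E|\le d$. Define $u\in\mathbb{R}^E$ by $u_0=-s$ and $u_{\zeta,i}=\ln\bx(\zeta)(i)$. Let
\[
\cB=\{b\in\mathbb{Z}^E:\ \|b\|_1\le3N,\ \langle b,u\rangle\ge-s/D\}.
\]

We claim that the following system has a solution $z\in\mathbb{R}^E$:
\begin{equation}\label{eqLP}
z_0=-1,\qquad\langle b,z\rangle\ge0\quad\forall b\in\cB .
\end{equation}
Suppose not. By the theorems of Farkas and Carath\'eodory, the basis vector of index $0$ is then a nonnegative combination of at most $d$ linearly independent elements of $\cB$. By Cramer's rule and Hadamard's inequality, the coefficients are at most $(3N)^{d-1}$. Taking the scalar product with $u$ gives $-s\ge-d(3N)^{d-1}s/D>-s$, a contradiction.

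A minimal face of the polyhedron \eqref{eqLP} is an affine space defined by linearly independent equations, namely $z_0=-1$ and some equations $\langle b,z\rangle=0$. Cramer's rule again provides a solution with $\|z\|_\infty\le(3N)^{d-1}$. For this solution, $0\le\langle b,z\rangle\le D$ for all $b\in\cB$.

Let $\bx'(\zeta)(i)$ be proportional to $\bx(\zeta)(i)\exp(tz_{\zeta,i})$, and fix a pure stationary $\by$. Let $\mu$ and $\mu'$ be the measures associated with $(\lambda(s),\bx,\by)$ and $(\lambda(s+t),\bx',\by)$. They live on the same set $\cF$. For $F\in\cF$ define $\alpha(F)\in\mathbb{Z}^E$ by $\alpha_0=R$ and $\alpha_{\zeta,i}={\bf 1}_{i_\zeta=i}$. Then $\mu$ is proportional to $\exp(\langle\alpha,u\rangle-L_0)$, and $\mu'$ is proportional to $\mu\exp(t\langle\alpha,z\rangle)$.

Let $F_0$ maximize $\langle\alpha(F),u\rangle$, and put $b_F=\alpha(F_0)-\alpha(F)$. This vector is in $\cB$, so $c_F:=\langle b_F,z\rangle$ lies in $[0,D]$. There are two cases.\\
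-- If $\langle b_F,u\rangle\le s/D$, then $-b_F\in\cB$ as well, and $c_F=0$.\\
-- Otherwise $\mu(F)\le\mu(F)/\mu(F_0)\le e^{H-s/D}$.\\
By \eqref{eqcard}, the measure $\nu(F)=\mu(F)e^{-tc_F}$ therefore has mass at least $1-tDe^{2H-s/D}$. It is dominated by $\mu$, and also by its normalization $\mu'$. Hence, for every $\omega$,
\[
\E_{\mu'}G_\omega\ge\E_\mu G_\omega-tDe^{2H-s/D}\ge v[s](\omega)-tDe^{2H-s/D}.
\]
This holds for every pure stationary $\by$, so $\bx'$ guarantees the right-hand side at scale $s+t$. Exchanging the players gives the reverse inequality.
\end{proof}

The two bounds are summarized by a single decreasing function. For $s>0$ put
\[
S=HD^2,\qquad\chi(s)=4H\ln\Big(1+\frac Ss\Big),\qquad\psi(s)=-\chi'(s)=\frac{4HS}{s(s+S)}\le\frac{4H}{s}.
\]

\begin{theorem}\label{thval}$ $\\
1) For $0<s<s'$, $\ \|v[s']-v[s]\|\le\chi(s)-\chi(s')$.\\
2) The total variation of $\lambda\mapsto v_\lambda$ on $(0,1]$, in the sup norm, is at most
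\[
9H\ln D=9H\,\big(N\max(|I|,|J|)+1\big)\ln(6N).
\]
3) For every $n\ge2$, $\ \|w_n-v_{1/n}\|\le8H/\ln n$.
\end{theorem}

\begin{proof}
1) By Theorem \ref{thscale} and Lemma \ref{lemtail}, $v[\cdot]$ is locally Lipschitz, and almost everywhere its derivative has norm at most $\min(2H/s,\,De^{2H-s/D})$. We check that this is at most $\psi(s)$. For $s\le S$ one has $\psi(s)\ge2H/s$. For $s=qS$ with $q\ge1$ one has $\psi(s)\ge2/(q^2D^2)$. Since $H>1$ and $D\ge36$, we have $q^2\le e^{(q-1)HD}$ and $D^3\le e^{H(D-2)}$. Therefore $De^{2H-qHD}\le1/(q^2D^2)$.

2) The fixed point equations give $\|v_\lambda-v_{\lambda'}\|\le|\lambda-\lambda'|+(1-\lambda)\|v_\lambda-v_{\lambda'}\|$, that is,
\begin{equation}\label{eqelem}
\|v_\lambda-v_{\lambda'}\|\le|\lambda-\lambda'|/\lambda .
\end{equation}
So the variation on $[\lambda(H),1]$ is at most $\ln(1+e^H)\le2H$. By 1), the variation on $(0,\lambda(H)]$ is at most $\chi(H)=4H\ln(1+D^2)$. The sum is at most $9H\ln D$.

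3) We start from an inequality of Neyman \cite{Ne}. The recursive formulas give $w_1=v_1$ and $n\|w_n-v_{1/n}\|\le(n-1)\|w_{n-1}-v_{1/n}\|$. By induction,
\[
n\|w_n-v_{1/n}\|\le\sum_{k=1}^{n-1}k\,\|v_{1/k}-v_{1/(k+1)}\| .
\]
By \eqref{eqelem} each term is at most $1$. If $k>\sqrt n+1$, then $k\ge3$, and Theorem \ref{thscale} bounds the term of index $k$ by
\[
2Hk\,\ln\frac{\ln k}{\ln(k-1)}\le\frac{2Hk}{(k-1)\ln(k-1)}\le\frac{6H}{\ln n}.
\]
Hence $\|w_n-v_{1/n}\|\le2/\sqrt n+6H/\ln n\le8H/\ln n$.
\end{proof}

\subsection{Few strategies for all horizons}$ $\\
The theorem of Mertens and Neyman \cite{MN} provides one strategy for all horizons beyond a threshold, which may be doubly exponential. Covering the earlier horizons by intervals $[n,(1+\varepsilon)n]$ would then take exponentially many strategies. We run their construction with a step size fitted to $\psi$, and obtain much longer intervals. In this subsection, optimality is meant from every initial state, and the strategies use the observed payoffs.

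\begin{theorem}\label{thhor}
Let $\varepsilon\in(0,1/2]$.\\
1) Assume that $\ln n\ge1500\,H\varepsilon^{-2}\ln(1/\varepsilon)$. Each player has one strategy that is $6\varepsilon$-optimal in the $T$-stage game for all $T\ge n$ such that
\begin{equation}\label{eqwin}
\chi(\ln n)-\chi(\ln T)\le\varepsilon^2/16 .
\end{equation}
This includes all $T$ between $n$ and $n^{1+\varepsilon^2/(64H)}$.\\
2) Each player has a list of
\[
O\Big(\frac{H\ln D}{\varepsilon^2}+\frac{H\ln(1/\varepsilon)}{\varepsilon^3}\Big)
\]
strategies such that, for every $T\ge1$, one of them is $6\varepsilon$-optimal in the $T$-stage game. The implied constant is absolute.
\end{theorem}

\begin{proof}
By symmetry we consider Player 1.

1) {\it The strategy.} Put $L=\ln(1/\varepsilon)$, $\lambda_1=12/(\varepsilon^2n)$ and $s_1=s(\lambda_1)$. Then
\[
\ln n\ge s_1\ge\ln n-8L\ge\tfrac12\ln n\ge1 .
\]
For $s\ge s_1$ define
\[
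\kappa(s)=\frac{8\psi(s)}{\varepsilon},\qquad V(s)=\int_{s_1}^s\kappa(z)\,dz,\qquad U(s)=\int_{s_1}^s\frac{\kappa(z)}{\lambda(z)}\,dz .
\]
On this half-line, $\ln\kappa$ and $\ln(\kappa/\lambda)$ are $2$-Lipschitz, and
\[
\frac{\lambda(s)}{\kappa(s)}\le\frac{\varepsilon}{32}\,s(s+1)e^{-s}\le\frac{\varepsilon}{32}.
\]
At stage $k$, Player 1 plays an optimal mixed action in the matrix game defining $\Phi(\lambda_k,v_{\lambda_k})(\omega_k)$, where $\lambda_k=\lambda(s_k)$. He then sets
\[
Z_k=g_k-v[s_k](\omega_{k+1})+\varepsilon\in[-1,2],\qquad s_{k+1}=\max\Big(s_1,\ s_k+\frac{\lambda_kZ_k}{\kappa(s_k)}\Big).
\]
Let $c_k$ be the indicator of the event $\{s_{k+1}=s_1\}$. Fix any strategy of Player 2.

{\it One stage.} We have $|s_{k+1}-s_k|\le2\lambda_k/\kappa(s_k)\le\varepsilon/16$. So between $s_k$ and $s_{k+1}$ the functions $\kappa$ and $\kappa/\lambda$ stay within a relative distance $e^{\varepsilon/8}-1\le\varepsilon/7$ of their values at $s_k$. With Theorem \ref{thval} 1), this gives
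\begin{align}
V(s_{k+1})-V(s_k)&\ge\lambda_kZ_k-\tfrac27\varepsilon\lambda_k,\label{eqV}\\
\|v[s_{k+1}]-v[s_k]\|&\le\tfrac{\varepsilon}{8}|V(s_{k+1})-V(s_k)|\le\tfrac27\varepsilon\lambda_k,\label{eqv}\\
U(s_{k+1})-U(s_k)&\le\min\big(3,\ Z_k+c_k+\tfrac27\varepsilon\big).\label{eqU}
\end{align}
For \eqref{eqU}, note that when $c_k=1$ the left-hand side is nonpositive and $Z_k+1\ge0$.

Let $Y_k=v[s_k](\omega_k)+V(s_k)$. Given the past, $\lambda_kg_k+(1-\lambda_k)v[s_k](\omega_{k+1})$ has expectation at least $v[s_k](\omega_k)$. Together with \eqref{eqV} and \eqref{eqv}, this yields
\begin{equation}\label{eqY}
\E Y_{k+1}-\E Y_k\ge\tfrac{\varepsilon}{3}\,\E\lambda_k .
\end{equation}

{\it The term $V$ stays small.} Let $T\ge n$ satisfy \eqref{eqwin}, and put $\bar s=\ln(3T/\varepsilon)\le\ln T+3L$. Since $\psi\le8H/\ln n$ on $[s_1,\infty)$,
\begin{equation}\label{eqchi}
\chi(s_1)-\chi(\bar s)\le\frac{\varepsilon^2}{16}+\frac{88HL}{\ln n}\le\frac{\varepsilon^2}{8}.
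\end{equation}
Hence $V(\bar s)\le\varepsilon$. For $k\le T+1$, \eqref{eqU} gives $U(s_k)\le3T$. As $V'=\lambda U'$ and $\lambda(\cdot)$ is decreasing,
\begin{equation}\label{eqVsmall}
V(s_k)\le V(\bar s)+\lambda(\bar s)U(s_k)\le2\varepsilon .
\end{equation}

{\it The payoff.} Summing \eqref{eqY} and using \eqref{eqVsmall} gives $\sum_{k\le T}\E\lambda_k\le3(1+2\varepsilon)/\varepsilon\le6/\varepsilon$. If $c_k=1$ then $s_k\le s_1+\varepsilon/16$, so $\lambda_k\ge\lambda_1/2$. Hence
\[
\sum_{k\le T}\E c_k\le\frac{12}{\varepsilon\lambda_1}=\varepsilon n\le\varepsilon T .
\]
Summing \eqref{eqU}, with $U(s_1)=0$ and $U\ge0$, we get $\sum_{k\le T}\E Z_k\ge-\frac97\varepsilon T$. Moreover, for $k\le T$, \eqref{eqv}, \eqref{eqVsmall} and \eqref{eqY} give
\[
\E\,v[s_k](\omega_{k+1})\ge\E Y_{k+1}-\tfrac{16}{7}\varepsilon\ge v[s_1](\omega_1)-\tfrac{16}{7}\varepsilon .
\]
Since $g_k=Z_k-\varepsilon+v[s_k](\omega_{k+1})$, the expected average payoff over $T$ stages is at least $v[s_1](\omega_1)-5\varepsilon$.

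Finally, $s(1/T)$ lies in $[s_1,\bar s]$. By Theorem \ref{thval} and \eqref{eqchi}, $\|w_T-v[s_1]\|\le8H/\ln T+\varepsilon^2/8\le\varepsilon$. The strategy is thus $6\varepsilon$-optimal. The last sentence of 1) follows from $\chi(s)-\chi(as)\le4H(a-1)$ for $a\ge1$.

2) Let $n_0$ be the smallest integer allowed in 1). Apply 1) with $n=n_0$, then with the first larger horizon not yet covered, and so on. Each time, $\chi(\ln n)$ decreases by more than $\varepsilon^2/16$. Since $\chi>0$ and $\chi(\ln n_0)\le\chi(H)\le9H\ln D$, at most $1+144H\varepsilon^{-2}\ln D$ strategies cover all $T\ge n_0$.

For $T\ge n$, an optimal strategy of the $n$-stage game, continued arbitrarily, guarantees $nw_n/T\ge w_T-(T-n)/T$ in the $T$-stage game. It is therefore $\varepsilon$-optimal for $n\le T\le(1+\varepsilon)n$. So $1+\ln n_0/\ln(1+\varepsilon)$ such strategies cover all $T<n_0$.
\end{proof}

\section{Games in which the order $H/s$ is attained}

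The following games combine the game Purgatory of \cite{HKM}, which takes iterated square roots of $\lambda$, with a lottery whose probability of success is exponentially small.

Fix integers $m\ge2$ and $p\ge k\ge1$, and $\eta\in(0,1/2]$. Each player has $m$ actions. The states are $A_1,\dots,A_k$, $B_1,\dots,B_p$ and two absorbing states $0^*$ and $1^*$. The payoff is $1$ in $1^*$ and $0$ elsewhere. We write $A_{k+1}=B_1$ and $B_{p+1}=1^*$.

In state $A_q$, $q\le k$, actions $3,\dots,m$ are copies of action $2$, and the next state is given by
$$
\begin{tabular}{rcc}
&1&2\\ \cline{2-3}
1&\multicolumn{1}{|c|}{$A_{q+1}$}&\multicolumn{1}{c|}{$0^*$}\\ \cline{2-3}
2&\multicolumn{1}{|c|}{$A_1$}&\multicolumn{1}{c|}{$A_{q+1}$}\\ \cline{2-3}
\end{tabular}
$$
In state $B_q$, $q\le p$, if the two actions are equal the play moves to $B_{q+1}$ with probability $\eta$. In all other cases it returns to $A_1$.

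Thus $N=k+p+2$ and $H=N\ln(4m^2/\eta)$.

\begin{proposition}\label{propsharp}
In this game there is $\lambda<1/2$, whose scale satisfies $2^kH/20\le s\le2^{k+4}H$, such that:\\
a) $v_\lambda(A_1)=1/2$, whereas $v(A_1)=1$;\\
b) the derivative of $v[\cdot](A_1)$ at $s$ is at least $H/(160s)$;\\
c) for every pair of stationary strategies that are optimal from all states, the payoff trajectory in $\Gamma_\lambda(A_1)$ satisfies
\[
\max_t|l(t)-tv_\lambda(A_1)|\ge\frac{H}{4000\,s}.
\]
\end{proposition}

\begin{proof}
{\it The value.} For $\lambda\in(0,1)$ put $\theta=(1-\lambda)\eta/m$. Define $\alpha_1=0$ and $\alpha_{q+1}=\sqrt{\lambda+(1-\lambda)\alpha_q}$, and let
\[
\varphi=\theta^{-p}\Big(\frac{\alpha_{k+1}}{1-\alpha_{k+1}}+\lambda\sum_{q=0}^{p-1}\theta^q\Big),\qquad u=\frac{1}{1+\varphi}.
\]
Define $\beta_{p+1}=1-u$ and $\beta_q=\theta\beta_{q+1}-\lambda u$. Then $\beta_1=u\alpha_{k+1}/(1-\alpha_{k+1})>0$, so all the $\beta_q$ are positive. We claim that
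\[
v_\lambda(A_q)=\frac{u}{1-\alpha_q},\qquad v_\lambda(B_q)=u+\beta_q .
\]
The two formulas agree at $A_{k+1}=B_1$. Let us check the fixed point equation.

At $B_q$ the matrix of continuation values has entries $u+\eta\beta_{q+1}{\bf 1}_{i=j}$. Its value, multiplied by $1-\lambda$, is $(1-\lambda)u+\theta\beta_{q+1}=u+\beta_q$.

At $A_q$ the matrix is $\left(\begin{smallmatrix}w&0\\u&w\end{smallmatrix}\right)$, with $w=u/(1-\alpha_{q+1})>u>0$. Its value is
\[
\frac{w^2}{2w-u}=\frac{u}{1-\alpha_{q+1}^2}=\frac{u}{(1-\lambda)(1-\alpha_q)} .
\]
This proves the claim. Once copies are identified, the optimal mixed actions in the nonabsorbing states are unique, completely mixed and smooth in $\lambda$. The derivatives of $r_\lambda$ with respect to the strategies vanish at this interior saddle point. By \eqref{eqder}, every optimal stationary pair therefore satisfies
\begin{equation}\label{eqenv}
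-\delta(A_1)=\frac{d}{ds}v[s](A_1)=\lambda(1-\lambda)\frac{\varphi'(\lambda)}{(1+\varphi(\lambda))^2}.
\end{equation}

a) The function $\varphi$ tends to $0$ as $\lambda\to0$, so $v(A_1)=1$. It tends to $+\infty$ as $\lambda\to1$. From now on fix $\lambda$ with $\varphi(\lambda)=1$, so that $v_\lambda(A_1)=1/2$.

Put $K=2^k$. Since $\alpha_2=\sqrt\lambda$ and $\alpha_{q+1}\ge\sqrt{\alpha_q}$, we have $1=\varphi\ge(m/\eta)^p\lambda^{1/K}$. Hence $\ln(1/\lambda)\ge Kp\ln(m/\eta)$. In particular $\lambda\le4^{-K}\le1/16$ and $s\ge\frac12\ln(1/\lambda)$. On the other hand $N\le4p$ and $\ln(4m^2/\eta)\le\frac52\ln(m/\eta)$, so $H\le10p\ln(m/\eta)$. It follows that $s\ge KH/20$.

b) For $q\ge2$ let $e_q=\lambda\alpha_q'/\alpha_q$. Then $e_2=1/2$ and
\[
2e_{q+1}=\frac{\lambda(1-\alpha_q)+\alpha_q\,(1-\lambda)e_q}{\lambda(1-\alpha_q)+\alpha_q}\ge\min\big(1,(1-\lambda)e_q\big).
\]
By induction $e_{k+1}\ge(1-\lambda)^{k-1}/K$. The function $\varphi$ is a sum of positive terms, each equal to $\alpha_{k+1}$ or $\lambda$ times an increasing function of $\lambda$. So $\lambda\varphi'/\varphi\ge(1-\lambda)^{k-1}/K$. Since $k\lambda\le1/2$, \eqref{eqenv} gives
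\[
-\delta(A_1)\ge\frac{(1-\lambda)^k}{4K}\ge\frac{1}{8K}\ge\frac{H}{160\,s}.
\]
This proves b). Proposition \ref{propdrift} gives $\|\delta\|\le2H/s$, whence also $s\le16KH$.

c) Write $\delta_0=|\delta(A_1)|$, $f_n=(v_\lambda-P^nv_\lambda)(A_1)$ and $M=\max_t|l(t)-tv_\lambda(A_1)|$. By definition $\delta(A_1)=\sum_n\lambda(1-\lambda)^nf_n$. By \eqref{eql}, $(1-\lambda)^n|f_n|\le M$. By \eqref{eqP} and $\|\delta\|\le2H/s\le320\,\delta_0$,
\[
|f_n|\le320\,\delta_0\Big(2+\frac{n\lambda}{1-\lambda}\Big).
\]
Use the first bound for $n<n_0=\lceil10/\lambda\rceil$ and the second for $n\ge n_0$:
\[
\delta_0\le\lambda n_0M+320\,\delta_0(1-\lambda)^{n_0}\Big(3+\frac{n_0\lambda}{1-\lambda}\Big)\le11M+4800\,e^{-10}\delta_0\le11M+\frac{\delta_0}{2}.
\]
Thus $M\ge\delta_0/22\ge H/(4000s)$.
\end{proof}

For large $k$ these games separate the two phenomena of the introduction. At the discount factor of Proposition \ref{propsharp} the value is at distance $1/2$ from its limit. Yet by Theorem \ref{thconst}, every optimal trajectory is within $80\cdot2^{-k}$ of a straight line.

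\section{Concluding comments}

A finite game goes through three regimes. For $s$ up to the order of $H$, the value is Lipschitz in $s$ and optimal trajectories need not be linear. For $s$ large compared with $H$, they are almost linear, and their slope is Lipschitz in $\ln s$. For $s$ large compared with $HS$, the slope has almost reached $v$. The middle regime can be doubly exponentially long when measured in stages, but its length in $\ln s$ is polynomial. This is the reason for the polynomial bounds of Section 5.

Several questions remain. We do not know the true order of the total variation in Theorem \ref{thval}, nor the best dependence on $\varepsilon$ in Theorem \ref{thhor}. Theorem \ref{thconst} does not cover the exactly optimal strategies of the $n$-stage game, and it would be interesting to know whether their trajectories are also almost linear from a simply exponential horizon on. Finally, with compact action sets $v_\lambda$ need not converge (Vigeral \cite{Vi}). Since Section 4 bounds the trajectory without using convergence, one may ask which compact games have a symmetry like that of Theorem \ref{thscale}.

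\end{document}
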